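# Optimal switching of "warm" stand-by units with unknown lifetimes

Claude

*Autonomous unpublished manuscript*

A system with one operating unit and several "warm" stand-by units is considered, in which units may be exchanged at any time without damage. Under the accelerated failure time (AFT) model with a known scale factor common to all units, a randomized switching rule is constructed that observes only failures and may rotate the units arbitrarily fast. For any unit lifetimes, its mean failure time is at least $c\approx0.818$ times the best failure time attainable when the lifetimes are known in advance. No larger constant is valid for all system sizes and scale factors, even if the lifetimes are known to be exponential. For independent identically distributed lifetimes, the corresponding sharp constants of the usual stand-by system are $0.745\ldots$ under the AFT model and $1-1/e$ under Sedyakin's model.

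**Keywords:** AFT model; Competitive ratio; Prognostics; Prophet inequality; Redundant system; Sedyakin model; Stand-by

**AMS Subject Classification**: 60K10; 90B25; 90B36; 60G40

## 1. Introduction

A stand-by unit kept in "warm" conditions wears more slowly than the operating ("hot") unit, but it does wear, and it may fail before it is needed. Bagdonavičius, Masiulaitytė and Nikulin [1] used Sedyakin's principle [2] to define fluent, that is harmless, switching. They gave estimators and tests for the system $S(1,m-1)$, in which a stand-by unit is switched on only after the operating unit has failed.

If switching is harmless, there is no need to wait for a failure. The units can be rotated, and if their lifetimes could be predicted, they could be used in the best order. How much of the system lifetime available with perfect predictions can be obtained with none?

Let $X_1,\dots,X_m\ge0$ be the lifetimes that the $m$ units would have in "hot" conditions. Unit $i$ has a virtual age $a_i(t)$, with $a_i(0)=0$, and fails when this age reaches $X_i$. There are no repairs. A *rule* specifies measurable shares $\sigma_i(t)\ge0$ of the load, which vanish for failed units and sum to 1 as long as some unit survives. The value 1 means "hot", the value 0 means "warm", and intermediate values represent rapid rotation (see Remark 1). The failure time $T$ of the system is the time of the last unit failure.

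Hypothesis $H_0$ (Sedyakin's model):

$$a_i'(t)=\sigma_i(t)+(1-\sigma_i(t))\,\varrho(a_i(t)),\tag{1}$$

where $\varrho:[0,\infty)\to(0,1]$ is locally Lipschitz.

Hypothesis $H_0^*$ (AFT model): (1) holds with $\varrho\equiv r\in(0,1]$.

These are the hypotheses of [1], with "warm" wear no faster than "hot" wear, extended to repeated switching in both directions (cf. [3]). Let $g$ solve $g'=\varrho(g)$, $g(0)=0$. If the $X_i$ have c.d.f. $F_1$, the "warm" c.d.f. is $F_2=F_1\circ g$. The failure time $T^{(m)}$ of $S(1,m-1)$ is given by

$$T^{(0)}=0,\qquad T^{(j)}=T^{(j-1)}+\big(X_j-g(T^{(j-1)})\big)_+ ,\tag{2}$$

which for independent lifetimes yields formula (5) of [1].

Call a rule *blind* if its shares at time $t$ depend only on the failures observed before $t$ and on independent randomization. A blind rule may use $m$, $\varrho$ and the distribution of the lifetimes. A *clairvoyant* rule may also use the values $X_1,\dots,X_m$. Set

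$$\operatorname{Ein}(t)=\int_0^t\frac{1-e^{-z}}z\,dz,\qquad c=\min_{t>0}\frac{\ln(1+t)}{\operatorname{Ein}(t)}\approx0.818 .\tag{3}$$

The main result, Theorem 3.4, holds under $H_0^*$. It gives an explicit blind rule whose mean failure time is at least $c$ times the clairvoyant optimum, for all $m$, $r$ and $X_1,\dots,X_m$. The rule needs only $r$, one of the quantities estimated in [1]. The lifetimes may be dependent and differently distributed. The theorem also shows that no larger constant holds for all $m$ and $r$. So, compared with this rule, perfect prognostics cannot add more than 22.3% to the mean lifetime of the system.

In Section 4 we find the sharp constants of $S(1,m-1)$ for i.i.d. lifetimes, and both are smaller than $c$. Section 5 contains the finitely many numerical values used in the proofs.

The virtual age model of stand-by was also developed by Cha, Mi and Yun [4]. Finkelstein, Hazra and Cha [5] showed that suitably ordered units should be activated from the weakest to the strongest, in the sense of stochastic precedence. Related ordering results for items deteriorating in a stockpile are due to Derman and Klein [6] and Brown and Ross [7]. These papers identify a best order when the items can be ranked beforehand. I know of no earlier bound for the loss incurred when they cannot.

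The comparison of blind and clairvoyant rules, with equal sharing as a rule and exponential lengths as a hard case, comes from the work of Motwani, Phillips and Torng [8] on total completion time in scheduling. Here equal sharing is not optimal (Remark 2).

## 2. Failure time of the system with known unit lifetimes

For a vector $y$ set $N_y(t)=\#\{i:y_i>t\}$. Let $X_{(1)}\ge\dots\ge X_{(m)}$ be the ordered lifetimes, and set

$$T_r^*=\sum_{j=1}^m(1-r)^{j-1}X_{(j)}=\frac1r\int_0^\infty\big[1-(1-r)^{N_X(t)}\big]\,dt.\tag{4}$$

The following lemma is the deterministic form of the "weakest first" principle of [5]–[7], with rotation allowed.

**Lemma 2.1:** *If $\varrho\ge r$, then $T\le T_r^*$ for every rule. Under $H_0^*$, equality holds when the units are run to failure in increasing order of their lifetimes.*

**Proof:** Number the units in the order of their failure times $C_1\le\dots\le C_m$. Set $b_j=\int\sigma_j\,dt$ and $U_j=b_1+\dots+b_j$. Then $U_j\le C_j$ and $U_m=T$. By (1),

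$$X_j\ge b_j+r(C_j-b_j)\ge U_j-(1-r)U_{j-1}.$$

Hence $T\le\sum_j(1-r)^{m-j}X_j\le T_r^*$, by the rearrangement inequality.

Now let $X_1\le\dots\le X_m$ in (2), with $g(t)=rt$. By induction $rT^{(j-1)}\le X_j$, so $T^{(j)}=X_j+(1-r)T^{(j-1)}$ and $T^{(m)}=T_r^*$. $\square$

If the lifetimes are i.i.d. with c.d.f. $F_1$, then (4) gives

$$r\,\mathbf ET_r^*=\int_0^\infty\big[1-(1-r(1-F_1(t)))^m\big]\,dt.\tag{5}$$

## 3. Optimal blind switching

Suppose that $H_0^*$ holds and $n$ units of equal age share the load equally. Then their age grows at the rate $r/s_n$, where

$$s_n=\frac{nr}{1+(n-1)r}.$$

In view of (4), sharing alone would suffice if $s_n\ge c[1-(1-r)^n]$ for all $n$. For small $r$ this fails at intermediate values of $nr$. The rule below makes up the deficit by occasionally running a randomly chosen unit to failure. We first construct the functions that tell it when to do so.

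Set

$$I_j(x)=\int_0^1s^je^{-xs}ds,\qquad \mu(x)=e^xI_2(x)=\int_0^1s^2e^{x(1-s)}ds .$$

The function $\mu$ increases from $1/3$ to $\infty$, and $2I_1(x)-xI_2(x)=e^{-x}$. For $0\le\rho\le1$ and integers $N\ge0$,

$$1-(1-\rho)^{N+1}=(N+1)\rho\int_0^1(1-\rho s)^Nds\le(N+1)\rho\,I_0(N\rho).\tag{6}$$

The ratio $\operatorname{Ein}(t)/\ln(1+t)$ is the mean of $(1+z)I_0(z)$ over $[0,t]$ with weight $dz/(1+z)$. This function tends to 1 at $0$ and at $\infty$. It first increases and then decreases, since its derivative has the sign of $1+z+z^2-e^z$. So the minimum in (3) is attained at a unique point $\theta$, we have $c<1$, and

$$c\operatorname{Ein}(\theta)=\ln(1+\theta),\qquad cI_0(\theta)=\frac1{1+\theta}.\tag{7}$$

In Section 5 we check that $4.12<\theta<4.13$ and $0.8179<c<0.8181$.

Set

$$A(q)=\operatorname{Ein}(q)-1+e^{-q},\qquad L(\nu)=\ln(1+\nu)-\frac\nu{1+\nu},$$

so that $A'(q)=qI_1(q)$ and $L'(\nu)=\nu/(1+\nu)^2$. For $0<q\le\theta$ define $u=u(q)>0$, $p=p(q)$ and $B=B(q)$ by

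$$L(uq)=cA(q),\qquad p=\frac{uq}{1+uq},\qquad \bar p=1-p,\qquad B=cI_0(q)-u\bar p.\tag{8}$$

These functions are smooth. By (7), $u(\theta)=1$ and $B(\theta)=0$. They extend continuously to $q=0$, with $u(0)=u_*:=\sqrt{c/2}$ and $p(0)=0$.

Differentiating the first equation of (8) gives $u\bar p^{\,2}(uq)'=cI_1(q)$. Therefore

$$qu'=V(q,u),\qquad B'=-\bar p\,u',\qquad\text{where}\quad V(x,u)=\frac{cI_1(x)(1+ux)^2}u-u.\tag{9}$$

We shall also use the identity

$$\frac{\partial V}{\partial x}(x,u)=\frac cu(1+ux)e^{-x}\big(u-\mu(x)\big).\tag{10}$$

Finally, with $u=u(q)$ and $B=B(q)$, set

$$D_q(x)=cI_0(x)-B-\frac u{1+ux},\qquad x\ge0.$$

The definitions (8) say exactly that

$$D_q(q)=0,\qquad\int_0^qD_q(x)\,dx=0.\tag{11}$$

**Lemma 3.1:** *On $(0,\theta]$ we have $u'>0$ and $B\ge0$. For every $q\in[0,\theta]$, we have $D_q(0)\le0$ and $D_q(x)\le0$ for all $x\ge q$.*

**Proof:** Fix $q>0$ with $B(q)\ge0$. Note that $D_q'(x)=-uV(x,u)/(1+ux)^2$. By (10), $V(\cdot,u)$ either increases and then decreases, or only decreases. Its limit at infinity is $(c-1)u<0$.

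Hence there are $0\le x_1\le x_2<\infty$ such that $D_q$ strictly increases on $[0,x_1]$, strictly decreases on $[x_1,x_2]$, and strictly increases on $[x_2,\infty)$. Moreover, $V(\cdot,u)>0$ on $(x_1,x_2)$.

The limit of $D_q$ at infinity is $-B\le0$. So $D_q<0$ on $[x_2,\infty)$, and $q<x_2$. If $q\le x_1$, then $D_q<0$ on $[0,q)$, contrary to (11). Thus $x_1<q<x_2$. It follows that $u'(q)>0$ and that $D_q<0$ on $(q,\infty)$. Also $D_q(0)<0$, since otherwise $D_q>0$ on $(0,q)$, again contrary to (11).

By (9), we have shown that $B(q)\ge0$ implies $B'(q)<0$. Since $B(\theta)=0$, it follows that $B\ge0$ on all of $(0,\theta]$. The assertions for $q=0$ follow by continuity. $\square$

The next lemma concerns the increasing function

$$k(x)=x+3e^{-(x-1)_+/4}.$$

It is proved in Section 5.

**Lemma 3.2:** *For $0<q\le\theta$, we have $qu'(q)\le1/k(q)$.*

We now pass to the inequalities needed for a finite number of units.

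**Lemma 3.3:** *Let $q\in[0,\theta]$, $0<\rho\le1$ and $r=u(q)\rho$. Set*

$$h(N)=c\big[1-(1-\rho)^N\big]-B(q)\rho N.$$

*a) If $q=0$ or $\rho=1$, then $h(n)\le s_n$ for all $n\ge1$.*

*b) If $h(n)>s_n$, then $h(N)\le p(q)$ for $0\le N<n$.*

**Proof:** Let $N\ge0$ and $x=N\rho$. By (6),

$$\frac{h(N+1)-s_{N+1}}{(N+1)\rho}=\Delta:=c\int_0^1(1-\rho s)^Nds-B-\frac u{1+ux}\le D_q(x).\tag{12}$$

For $q=0$, assertion a) follows from Lemma 3.1. For $\rho=1$, the inequality $D_q(0)\le0$ gives $h(n)\le c-B\le u=r\le s_n$.

To prove b), we first show that

$$h(N)>p\quad\Longrightarrow\quad h(N+1)\le s_{N+1}.\tag{13}$$

Here $N\ge1$, because $h(0)=0$. If $x\ge q$, then (13) follows from (12) and Lemma 3.1. So let $0<x<q$.

Keep $N$ and $\rho$ fixed. Regard $\Delta$ and $H=h(N)-p$ as functions of $t\in[x,q]$ by evaluating $u$, $B$ and $p$ at $t$. Set

$$d(s)=e^{-xs}-(1-\rho s)^N\ge0 .$$

By (8),

$$\Delta(x)=-c\int_0^1d(s)\,ds,\qquad H(x)=c\,d(1).$$

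Write $d=(\alpha-\beta)\sum_{j=0}^{N-1}\alpha^j\beta^{N-1-j}$, where $\alpha(s)=e^{-\rho s}$ and $\beta(s)=1-\rho s$. The function $(e^{-z}-1+z)/z^2$ decreases, so $\alpha(s)-\beta(s)\ge s^2(\alpha(1)-\beta(1))$. Further, $\alpha(s)=e^{\rho(1-s)}\alpha(1)$, and $\beta(s)\ge e^{\rho(1-s)}\beta(1)$ because $e^z(1-z)$ decreases on $[0,1]$. Hence

$$d(s)\ge s^2e^{(x-\rho)(1-s)}d(1).$$

We have $x-\rho\ge(x-1)_+$. Jensen's inequality for the density $3s^2$ now gives

$$\int_0^1d(s)\,ds\ge\lambda\,d(1),\qquad\lambda=\tfrac13e^{(x-1)_+/4}.$$

Thus $\Delta+\lambda H\le0$ at $t=x$.

For $t\ge x$ we use (9), the inequality $u'>0$, and the identities $p'=\bar p^{\,2}(u+tu')$ and $u\bar p=p/t$. They give

$$\Delta'=\bar pu'-\frac{u'}{(1+ux)^2}\le p\bar p\,u',$$

$$H'=\bar pxu'-\bar p^{\,2}(u+tu')\le p\bar p\Big(xu'-\frac1t\Big).$$

Since $x+1/\lambda=k(x)\le k(t)$, Lemma 3.2 yields

$$(\Delta+\lambda H)'\le\frac{\lambda p\bar p}t\,\big[k(x)\,tu'(t)-1\big]\le0 .$$

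So $\Delta+\lambda H\le0$ at $t=q$. This proves (13).

Suppose now that $h(N)>p$ for some $N<n$, and take the largest such $N$. By (13), $h(N+1)\le s_{N+1}$. If $N+1=n$, this says that $h(n)\le s_n$. Otherwise $h(N+1)\le p<h(N)$. The sequence $h$ is concave and $s_n$ is non-decreasing, so

$$h(n)\le h(N+1)\le s_{N+1}\le s_n.$$

In both cases the assumption of b) is contradicted. $\square$

By Lemma 3.1 we may use $u\in[u_*,1]$ as the parameter instead of $q$. Write $B_u$, $p_u$ and $\bar p_u$ for the corresponding values. Then $B_1=0$, and $dB_u/du=-\bar p_u$ for $u>u_*$.

Fix $r\in(0,1]$ and set $\underline u=\max(r,u_*)$. For $\underline u\le u\le1$ define

$$h_u(N)=c\Big[1-\Big(1-\frac ru\Big)^N\Big]-B_u\frac{rN}u .$$

**Rule $R_r$.** The rule keeps a *level* $u\in[\underline u,1]$, initially equal to 1, and works in cycles. At the start of each cycle the $n$ surviving units have the same age.

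Let $u^-$ be the largest $v\in[\underline u,u]$ with $h_v(n)\le s_n$. It exists by Lemma 3.3 a). Draw $\xi\in[0,u]$ with $\mathbf P(\xi\le v)=(v/u)^n$.

a) If $\xi\le u^-$, set the level to $u^-$ and share the load equally until the next failure.

b) If $\xi>u^-$, set the level to $\xi$. Choose one of the $n$ units uniformly at random and keep it "hot" until it fails, leaving the others "warm".

Every cycle removes at least one unit and leaves the survivors with equal ages. The rule is blind and uses no information about the distribution of the lifetimes.

**Theorem 3.4:** *(i) Suppose that $H_0$ holds with $\varrho\le r$. For every $m$ and all fixed $X_1,\dots,X_m\ge0$, the rule $R_r$ satisfies*

$$\mathbf ET\ge c\,T_r^*,$$

*where the mean is taken over the randomization. In particular, under $H_0^*$ it attains at least the fraction $c$ of the clairvoyant optimum.*

*(ii) Suppose that $H_0^*$ holds with $m\ge5$ and $r=\theta/m$, and that the lifetimes are independent standard exponential. Then every blind rule satisfies*

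$$\mathbf ET\le\Big(c+\frac3m\Big)\,\mathbf ET_r^* .$$

**Proof:** (i) For a vector $y$ of residual lifetimes set

$$\mathcal H_u(y)=\int_0^\infty h_u(N_y(t))\,dt .$$

Suppose that a cycle starts at level $u$ with $n$ survivors whose residual lifetimes are $y_1,\dots,y_n>0$. Let $T'$ be the time remaining until the system fails. We prove by induction on $n$ that

$$r\,\mathbf ET'\ge\mathcal H_u(y).\tag{14}$$

This suffices, because $\mathcal H_1(X)=c\,rT_r^*$ by (4). The case $n=0$ is trivial.

Note that if all the units age by $z$ and the failed ones are removed, then $\mathcal H_v(y)$ becomes $\int_z^\infty h_v(N_y(t))\,dt$.

In case a), the common age grows by $z=\min_iy_i$ at a rate of at most $r/s_n$. So $r$ times the length of the cycle is at least

$$s_nz\ge h_{u^-}(n)\,z=\int_0^zh_{u^-}(N_y(t))\,dt.$$

By the induction hypothesis, the conditional mean of $rT'$ is at least $\mathcal H_{u^-}(y)$.

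In case b), suppose that $\xi=v$ and unit $i$ is chosen. Denote by $y^{(i)}$ the vector $y$ without $y_i$. The cycle lasts $y_i$, and the other units age by some $z\le ry_i$. Since $v>u^-$, we have $h_v(n)>s_n$. By Lemma 3.3 b), $h_v(N)\le p_v$ for all $N<n$. By the induction hypothesis, the conditional mean of $rT'$ is at least

$$ry_i+\mathcal H_v(y^{(i)})-zp_v\ge r\bar p_vy_i+\mathcal H_v(y^{(i)}).$$

Summing the right side over $i$ and writing $N=N_y(t)$, we obtain

$$\int_0^\infty\big[r\bar p_vN+(n-N)h_v(N)+Nh_v(N-1)\big]\,dt,\tag{15}$$

where the integrand is zero if $N=0$. Since $dB_v/dv=-\bar p_v$, direct differentiation gives

$$v\frac{\partial}{\partial v}h_v(N)=N\big[r\bar p_v-h_v(N)+h_v(N-1)\big].$$

So (15) equals $v^{1-n}\frac{\partial}{\partial v}[v^n\mathcal H_v(y)]$.

The variable $\xi$ has density $nv^{n-1}/u^n$, and each unit is chosen with probability $1/n$. Consequently

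$$r\,\mathbf ET'\ge\Big(\frac{u^-}u\Big)^n\mathcal H_{u^-}(y)+\frac1{u^n}\int_{u^-}^u\frac{\partial}{\partial v}\big[v^n\mathcal H_v(y)\big]\,dv=\mathcal H_u(y).$$

This proves (14).

(ii) By lack of memory, under a blind rule a surviving unit $i$ fails with intensity $a_i'(t)$. While $n$ units survive, these intensities sum to $1+(n-1)r$, whatever the shares are. Hence

$$r\,\mathbf ET=\sum_{n=1}^m\frac r{1+(n-1)r}\le r+\ln(1+mr)=\frac\theta m+c\operatorname{Ein}(\theta).$$

By (5),

$$r\,\mathbf ET_r^*=\int_0^r\frac{1-(1-z)^m}z\,dz\ge\operatorname{Ein}(\theta).$$

It remains to note that $\theta/\operatorname{Ein}(\theta)<3$. $\square$

In practice $r$ is estimated from "hot" and "warm" tests, as in [1], and the AFT model may hold only approximately. The next statement covers both sources of error.

**Corollary 3.5:** *Suppose that $H_0$ holds with $0<r_1\le\varrho\le r_2\le1$. For any fixed lifetimes, the mean failure time under $R_{r_2}$ is at least $c\,r_1/r_2$ times the failure time under any clairvoyant rule.*

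**Proof:** By (4), $r_2T^*_{r_2}\ge r_1T^*_{r_1}$. Apply Theorem 3.4 (i) with $r_2$ and Lemma 2.1 with $r_1$. $\square$

**Remark 1:** Under $H_0^*$, fractional shares can be avoided at an arbitrarily small cost. In case a), let the units be "hot" in turn for a time $\eta$ each. A turn is cut short or skipped if its unit fails. End the cycle after the first round in which a failure occurs.

After every round the survivors have equal ages. A round without failures has the same effect as equal sharing. The last round adds at most $m\eta$ to the common age, and so lowers $\mathcal H_{u^-}$ by at most $m\eta$, since $h_{u^-}\le c<1$. There are at most $m$ cycles, so the same induction gives

$$\mathbf ET\ge cT_r^*-m^2\eta/r$$

with finitely many switchings.

**Remark 2:** Under $H_0^*$, equal sharing alone gives $rT=\int_0^\infty s_{N_X(t)}\,dt$, with $s_0=0$. By (6), it attains at least the fraction

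$$1\big/\max_{z>0}(1+z)I_0(z)=0.770\ldots$$

of $T_r^*$. This value is approached for equal lifetimes when $m\to\infty$ and $mr$ tends to the maximizer $1.79\ldots$. So case b) cannot be omitted.

## 4. Comparison with the usual stand-by system

In this section the lifetimes are i.i.d. with a finite positive mean, as for the identical units of [1]. Set $\psi(w)=\mathbf E(X_1-w)_+$. This function is convex, non-increasing and 1-Lipschitz.

Under $H_0^*$ the problem reduces to a known one in optimal stopping. For i.i.d. integrable variables $Y_1,\dots,Y_n\ge0$ set

$$v_0=0,\qquad v_j=v_{j-1}+\mathbf E(Y_1-v_{j-1})_+.$$

Let $\gamma=0.745\ldots$ be the solution of

$$\int_0^1\frac{dy}{y(1-\ln y)+1/\gamma-1}=1.$$

Correa et al. [9] proved that $v_n\ge\gamma\,\mathbf E\max_iY_i$. By results of Hill and Kertz [10] and Kertz [11], the infimum of $v_n/\mathbf E\max_iY_i$ over all distributions tends to $\gamma$ as $n\to\infty$. By truncation, it is enough to consider bounded distributions.

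**Theorem 4.1:** *Under $H_0^*$, with i.i.d. integrable lifetimes, $\mathbf ET^{(m)}\ge\gamma\,\mathbf ET_r^*$. No larger constant is valid for all $m$, $r$ and $F_1$.*

**Proof:** Set $W_j=rT^{(j)}$ and $w_j=\mathbf EW_j$. By (2),

$$W_j=W_{j-1}+r(X_j-W_{j-1})_+ .\tag{16}$$

Jensen's inequality gives $w_j\ge w_{j-1}+r\psi(w_{j-1})$.

Let $Y_i$ equal $X_i$ with probability $r$ and $0$ otherwise, independently. For these variables, $v_j=v_{j-1}+r\psi(v_{j-1})$. The map $w\mapsto w+r\psi(w)$ is non-decreasing, so $w_m\ge v_m$. By (5), $\mathbf E\max_iY_i=r\mathbf ET_r^*$. The inequality follows.

For sharpness, take $n\ge2$ and i.i.d. variables $Y_1,\dots,Y_n$ with values in $[0,b]$. Let $F_1$ be their c.d.f., and set $r=1/l$ and $m=nl$, where $l$ is a positive integer.

By (16), changing one lifetime changes $W_j$ by at most $rb$. The Efron–Stein inequality gives $\mathbf{Var}(W_j)\le nb^2/l$. Hence

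$$w_j\le w_{j-1}+r\psi(w_{j-1})+rb\sqrt{n/l}.$$

Since $w_j$ is non-decreasing, summing over $l$ consecutive steps gives

$$w_{il}\le w_{(i-1)l}+\psi(w_{(i-1)l})+b\sqrt{n/l}.$$

The map $w\mapsto w+\psi(w)$ is non-decreasing and 1-Lipschitz, so $w_m\le v_n+nb\sqrt{n/l}$. On the other hand, (5) and (6) give

$$r\,\mathbf ET_r^*\ge\int_0^\infty\big[1-e^{-n(1-F_1(t))}\big]dt\ge\frac{n-1}n\,\mathbf E\max_iY_i .$$

Let $l\to\infty$, take the infimum over bounded distributions, and let $n\to\infty$. $\square$

Without the AFT assumption the usual system can lose more. The bound (17) below is modelled on the threshold argument for prophet inequalities [12].

**Theorem 4.2:** *Under $H_0$, with i.i.d. integrable lifetimes, the failure time $T$ under any rule, clairvoyant or not, satisfies*

$$\mathbf ET^{(m)}\ge\big[1-(1-1/m)^m\big]\,\mathbf ET\ge(1-1/e)\,\mathbf ET .$$

*No constant larger than $1-1/e$ is valid for all $m$, $\varrho$ and $F_1$, even if only blind rules are considered.*

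**Proof:** By (1), $a_i'\ge\varrho(a_i)$ and $a_i'\ge\sigma_i$. So a unit surviving at time $t$ has age at least $g(t)$, and it can afterwards carry the load for a total time of at most $(X_i-g(t))_+$. Hence

$$\mathbf ET\le t+m\,\psi(g(t))\qquad\text{for all }t\ge0.\tag{17}$$

By (2) and independence,

$$\mathbf ET^{(j)}-\mathbf ET^{(j-1)}=\mathbf E\psi\big(g(T^{(j-1)})\big)\ge\frac{\mathbf ET-\mathbf ET^{(j-1)}}m.$$

Iterating gives the inequality.

For sharpness, let all lifetimes equal an integer $M$. Let $\varrho$ have period 1, equal $\varepsilon$ on $[0,\varepsilon m]$, equal 1 on $[2\varepsilon m,1-\varepsilon m]$, and be linear in between. For small $\varepsilon$ we have $\int_0^1da/\varrho(a)\le m+2$, so $g(t)\ge t/(m+2)-1$. Induction in (2) gives

$$T^{(m)}\le(M+1)(m+2)\Big[1-\Big(1-\frac1{m+2}\Big)^m\Big].$$

Now use the following blind rule. In round $j=1,\dots,M$, each unit in turn is kept "hot" until its age is $j$. A turn lasts at most one unit of time, so a waiting unit ages by less than $\varepsilon m$ before its next turn. Every turn therefore lasts at least $1-\varepsilon m$, and $T\ge mM(1-\varepsilon m)$. Let $\varepsilon\to0$, then $M\to\infty$, and then $m\to\infty$. $\square$

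## 5. Numerical values

The ratio in (3) equals $0.818075$, to six decimals, both at $t=4.12$ and at $t=4.13$. At these points the function $1/[(1+t)I_0(t)]$, which is increasing there, equals $0.817975$ and $0.818228$. So the ratio is decreasing at the first point and increasing at the second. Together with (7), this gives

$$4.12<\theta<4.13,\qquad 0.8179<c<0.8181.$$

The entries of Table 1 are obtained from the formulas

$$A(q)=\sum_{j\ge2}\frac{(-1)^j(j-1)q^j}{j\cdot j!},\qquad I_1(x)=\frac{1-(1+x)e^{-x}}{x^2},\qquad \mu(x)=\frac{2e^x-2-2x-x^2}{x^3}.$$

The values of $L$ and $V$ are rounded up, and $V$ is computed with $c=0.8181$. The values of $0.8179A$ and $1/k$ are rounded down.

Table 1. Bounds used in the proof of Lemma 3.2

| $[q_i,q_{i+1}]$ | $u_i$ | $L(u_iq_i)$ | $0.8179A(q_i)$ | Upper bound for $V$ | $1/k(q_{i+1})$ |
|---|---|---|---|---|---|
| $[0,\ 0.5]$ | 0.639 | – | – | $V(0.5,\,0.639)\le0.166$ | 0.285 |
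| $[0.5,\ 1]$ | 0.700 | 0.0409 | 0.0411 | $V(1,\,0.700)\le0.193$ | 0.250 |
| $[1,\ 1.5]$ | 0.760 | 0.1335 | 0.1345 | $V(1.5,\,0.760)\le0.209$ | 0.241 |
| $[1.5,\ 2]$ | 0.810 | 0.2468 | 0.2501 | $V(2,\,0.810)\le0.220$ | 0.230 |
| $[2,\ 2.5]$ | 0.865 | 0.3707 | 0.3718 | $V(2.5,\,0.865)\le0.214$ | 0.219 |
| $[2.5,\ 3]$ | 0.908 | 0.4907 | 0.4911 | $V(3,\,0.908)\le0.204$ | 0.207 |
| $[3,\ 3.5]$ | 0.940 | 0.6021 | 0.6041 | $V(3.23,\,0.939)\le0.193$ | 0.195 |
| $[3.5,\ 4.13]$ | 0.970 | 0.7081 | 0.7092 | $V(3.5,\,0.970)\le0.180$ | 0.181 |

**Proof of Lemma 3.2:** Let $q\in[q_i,q_{i+1}]$ with $0<q\le\theta$. By (8), the third and fourth columns show that $u(q_i)\ge u_i$. In the first row this follows from $u_*>0.639$. By Lemma 3.1, $u(q)\ge u_i$.

The function

$$V(x,u)=\big(cx^2I_1(x)-1\big)u+2cxI_1(x)+cI_1(x)/u$$

decreases in $u$, since $cx^2I_1(x)<1$. By (9), it follows that $qu'(q)\le V(q,u_i)$.

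By (10), $V(\cdot,u)$ increases where $\mu<u$ and decreases where $\mu>u$. We consider three cases.

- In the first six rows, $\mu(q_{i+1})$ is at most $0.38$, $0.44$, $0.51$, $0.60$, $0.72$ and $0.86$, respectively. Each of these is less than $u_i$, so $V(q,u_i)\le V(q_{i+1},u_i)$.
- In the seventh row, $0.939<\mu(3.23)<0.940$. Hence
$$V(q,0.940)\le V(q,\mu(3.23))\le V(3.23,\mu(3.23))\le V(3.23,0.939).$$
- In the last row, $\mu(3.5)>1$, so $V(q,u_i)\le V(3.5,u_i)$.

In every case $qu'(q)$ is at most the bound in the fifth column. This bound is less than $1/k(q_{i+1})\le1/k(q)$. $\square$
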